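\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}
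\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\proof}{\noindent\underline{Proof:}\quad}
\newcommand{\ep}{\mbox{}\hfill$\Box$\medskip}

\begin{document}

\title{Chaotic Reservoirs as Universal Temporal Feature Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reservoir computing rests on the echo state property: the state of the reservoir should be a function of the input history. Universality theorems for echo state networks rely on this property, and random reservoirs lose it when they are scaled into the chaotic regime. We prove that large reservoirs do not need it. We consider the standard $\tanh$ reservoir with i.i.d.\ dynamic coupling of an \emph{arbitrary} spectral radius and with state noise of any fixed positive amplitude. We show that:
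{\bf (1)} Inner products of states reproduce a deterministic temporal kernel with exponentially fading memory. Precision $\epsilon$ is reached after a washout of $O(\log(1/\epsilon))$ steps, independently of the reservoir size. This holds at every later time, for all inputs and all initial states, even those chosen with knowledge of the weights;
{\bf (2)} The kernel is universal, so that a linear readout can approximate any fading memory filter over an unlimited time horizon;
{\bf (3)} In training, the part of the state that is not determined by the input acts as a ridge penalty.
Without any noise, and for Gaussian coupling, we prove universality at every spectral radius for a number of steps proportional to the reservoir size.
\end{abstract}

\section{Introduction}

A reservoir computer processes a data stream by feeding it to a fixed dynamical system and training only a static readout \cite{Jaeger,Maass}. In the most common version, the echo state network (ESN), the system is a $\tanh$ network with random weights and the readout is linear. Ti\v{n}o \cite{Tino} proposed to study such a model as a kernel machine. The state is a feature vector of the input history, and inner products of states define a temporal kernel. He analyzed this kernel for linear reservoirs with largest singular value below $1$. For i.i.d.\ coupling this means a spectral radius below $1/2$, and the kernel then has very shallow memory. He left open what a non-linear random reservoir can do, as part of a wider question: which dynamical systems make universal temporal feature spaces?

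The usual answer begins with the echo state property (ESP), which requires the state to forget its initial condition. ESNs are universal as a family \cite{GO}, and universality with random weights has been proved for specially structured couplings \cite{GGO,LY}. These constructions are designed to have the ESP. The plain i.i.d.\ reservoir, however, becomes chaotic when its spectral radius is large \cite{SCS,MSS}. Runs that receive the same input then fail to synchronize, and this ``edge of chaos'' is commonly treated as the boundary of reliable computation \cite{BN,WG,Dong22}.

There is good evidence that computation does not stop at this boundary. Mean-field calculations show that chaotic networks retain decodable information about their inputs \cite{TA,SGH}. J\"ungling, Lymburn and Small \cite{JLS} observed fading memory in chaotic reservoirs numerically. Bauer et al.\ \cite{Bauer} used kernel calculations to describe a regularizing effect of chaos. Kubota et al.\ \cite{Kubota} argued that only the output needs the ESP, and demonstrated this with non-linear readouts. Nakamura et al.\ \cite{Nakamura} obtained reproducible outputs by averaging many copies of a system. To our knowledge, there is no theorem that says which filters a single chaotic reservoir can compute.

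The obstacle is the order of limits. For a fixed number of steps and an initial state independent of the weights, a large random network is described by a Gaussian mean-field limit \cite{MS,Yang}; see \cite{Touboul} for a recent survey and for non-Gaussian weights. This limit gives the recurrent kernels of \cite{HS,Dong20}. But a reservoir has a fixed size and runs indefinitely, so its state soon depends on the weights in a complicated way. Contraction allows one to cut off the distant past, and for linear recurrences a spectral radius below $1$ suffices \cite{MCG}. In the chaotic regime neither argument is available. One has to exclude the possibility that, somewhere in its huge state space, the reservoir has a trap in which the readout stops working.

In this paper we show that with arbitrarily weak state noise there is no such trap, at any spectral radius. From \emph{every} state, the reservoir reproduces a deterministic fading memory kernel after a washout that does not grow with its size (theorem \ref{thm:main}). The kernel is universal. Our main conclusion follows (theorem \ref{thm:univ}): given any fading memory filter, a large i.i.d.\ reservoir of any spectral radius has, with high probability, a linear readout that approximates the filter for all inputs, from all initial states and at all times. The failure probability per time step is exponentially small in the reservoir size.

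Section \ref{sec:prelim} introduces the model and the ideas behind the proofs. The temporal kernel is constructed in section \ref{sec:kernel}, and its universality and motifs are studied in section \ref{sec:rich}. Section \ref{sec:ens} reduces the noisy reservoir to a deterministic ensemble dynamics. Convergence to the kernel is proved for Gaussian coupling in section \ref{sec:gauss} and for general i.i.d.\ coupling in section \ref{sec:iid}. Section \ref{sec:readout} treats readouts, their training and the noise-free case. We illustrate the results on strongly chaotic reservoirs in section \ref{sec:example} and conclude in section \ref{sec:concl}.

\section{Preliminary concepts and intuitions}
\label{sec:prelim}

We consider the reservoir
\begin{equation}
\bx(t)=\phi\big(\W\bx(t-1)+\bw\,u(t)+\bb+\sigma\xi(t)\big)\in[-1,1]^N,
\label{eq:state}
\end{equation}
where $\phi=\tanh$ and $u(t)\in[-1,1]$. Functions act on vectors element-wise. The dynamic coupling is $\W=\rho\A/\sqrt N$, where the entries of $\A$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and finite fourth moment. The spectral radius of $\W$ tends to $\rho$ \cite{BY,TV} and its operator norm $\|\W\|$ tends to $2\rho$ \cite{YBK}. The entries of $\bw$, $\bb$ and the noise $\xi(t)$ are centered Gaussian with variances $\omega^2$, $\beta^2$ and $1$. All these variables are independent. The parameters $\rho,\omega,\beta,\sigma>0$ are arbitrary and fixed, and we put
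\[
R^2=\rho^2+\omega^2+\beta^2,\qquad S=R^2+\sigma^2,\qquad \theta=R^2/S<1 .
\]
We will often use that $(s-\sigma^2)/s\le\theta$ for $0<s\le S$.

A \emph{run} is a solution of (\ref{eq:state}) started at some time from a state in $[-1,1]^N$. As in \cite{Tino}, the input history at time $0$ is $\bu=(u_1,u_2,\dots)$ with $u_i=u(1-i)$. Histories form the space $\cU=[-1,1]^{\mathbb N}$, which is compact in the product topology. A \emph{fading memory filter} is a continuous function $Y:\cU\to\RR$ \cite{BC}. We write $\bu^-=(u_2,u_3,\dots)$.

On $\RR^N$ we use $\av\bx=N^{-1}\sum_ix_i$, the inner product $\ip{\bx}{\by}=N^{-1}\sum_ix_iy_i$ and its norm $\|\cdot\|_N$. A dot and $|\cdot|$ denote the Euclidean product and norm. The letter $Z$ is a standard normal variable and $\gamma$ a standard Gaussian measure. Constants $C$ depend only on $\rho,\omega,\beta,\sigma$, and subscripts show further dependence. ``With high probability'' (w.h.p.) means with probability tending to one over the weights as $N\to\infty$, all else being fixed. Probability and expectation over the noise alone are $\PP_\xi$ and $\EE_\xi$.

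It is convenient to collect the weights in $\G=[\A,\bw/\omega,\bb/\beta]\in\RR^{N\times(N+2)}$ and to put
\[
\iota(\bx,u)=(\rho\bx/\sqrt N,\ \omega u,\ \beta),\qquad\text{so that}\qquad \W\bx+\bw u+\bb=\G\,\iota(\bx,u).
\]
Note that $\beta\le|\iota(\bx,u)|\le R$. The event $\Omega=\{\|\G\|\le3\sqrt N\}$ holds w.h.p., and we assume it whenever the weights are fixed. On $\Omega$ we have $\|\W\|\le3\rho$ and $\|\G\be\|_N\le3|\be|$.

An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $\eta$ with probability at most $2\exp(-\eta^2/2L^2)$. On $\Omega$, the inner products $\ip{\cdot}{\cdot}$ of states reached after $\tau$ steps are $C_\tau/\sqrt N$-Lipschitz in the noise. They therefore concentrate exponentially around their means.

Our argument follows an \emph{ensemble} of runs with a common initial state and input, but independent noise. Across the ensemble, the net input of neuron $i$ has a mean $h_i$ and a nearly Gaussian fluctuation, whose variance $s$ is common to the neurons. The mean and variance of the activation are then $\Psi_s(h_i)$ and $V_s(h_i)$, where
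\[
\Psi_s(h)=\EE\,\phi(h+\sqrt sZ),\qquad V_s(h)=\Var\phi(h+\sqrt sZ).
\]
Both functions are bounded by $1$ and Lipschitz in $(s,h)\in[0,\infty)\times\RR$, and $|\Psi_s'|,|\Psi_s''|\le1$. Any instability increases $s$, which flattens $\Psi_s$. The ensemble thus lowers its own gain until its mean is stable against random perturbations.

Stability alone does not exclude traps. We exclude them by a volume count. If the mean returns close to its starting point, then that point is nearly determined by its own future, and there are too few such points for any of them to be atypical. Finally, we show that every ensemble makes such a return within a bounded time.

\section{Temporal kernel defined by a non-linear random reservoir}
\label{sec:kernel}

Let $F(q,q',c)=\EE\,\phi(X)\phi(X')$, where $(X,X')$ is centered Gaussian with variances $q,q'$ and covariance $c$, and let $\bar F(q)=F(q,q,q)$. The function $F$ is Lipschitz, since its partial derivatives are Gaussian averages of second derivatives of $\phi(x)\phi(x')$. If $a_n(q)$ are the coefficients of $\phi(\sqrt qZ)$ in the orthonormal Hermite basis, then
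\begin{equation}
F(q,q',c)=\sum_{n\ge0}a_n(q)a_n(q')\,r^n,\qquad r=\frac{c}{\sqrt{qq'}},\qquad a_n(q)=\frac{q^{n/2}\,\Psi_q^{(n)}(0)}{\sqrt{n!}} .
\label{eq:mehler}
\end{equation}
For two runs with independent noise and current inputs $u,v$, the mean-field update \cite{MSS,HS} is the map $\cM_{u,v}:(q,q',c)\mapsto(q_+,q'_+,c_+)$,
\begin{equation}
\begin{aligned}
q_+&=\sigma^2+\beta^2+\omega^2u^2+\rho^2\bar F(q),\\
q'_+&=\sigma^2+\beta^2+\omega^2v^2+\rho^2\bar F(q'),\\
c_+&=\beta^2+\omega^2uv+\rho^2F(q,q',c).
\end{aligned}
\label{eq:rec}
\end{equation}
This update forgets its past however large $\rho$ is.

\begin{theorem}
\label{thm:contr}
Let $\cB=\{(q,q',c):\ \beta^2\le q,q'\le S,\ |c|\le\theta\sqrt{qq'}\}$. The maps $\cM_{u,v}$, $u,v\in[-1,1]$, send $\cB$ into itself. There is a metric on $\cB$, equivalent up to constant factors to the Euclidean one, in which they all contract by the factor $\lambda_0=(1+\theta)/2$.
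\end{theorem}

\proof
Clearly $q_+,q_+'\in[\beta^2,S]$. Since $0\le z\phi(z)\phi'(z)\le\phi(z)^2$, we have $0\le q\bar F'(q)\le\bar F(q)$. Hence
\begin{equation}
0\le\frac{\partial\log q_+}{\partial\log q}\le\frac{q_+-\sigma^2-\beta^2}{q_+}\le\theta ,
\label{eq:logq}
\end{equation}
and likewise for $q'$. For fixed $q,q'$, by (\ref{eq:mehler}), the new correlation $r_+=c_+/\sqrt{q_+q'_+}$ is a function $g(r)$ holomorphic in the unit disc. The Cauchy--Schwarz inequality gives
\[
|g(r)|^2\le\frac{(q_+-\sigma^2)(q'_+-\sigma^2)}{q_+q'_+}\le\theta^2 ,
\]
so $\cB$ is invariant. The Schwarz--Pick lemma, applied to $g/\theta$, yields for real $r$
\begin{equation}
|g'(r)|\le\theta\,\frac{1-g(r)^2/\theta^2}{1-r^2}\le\theta\,\frac{1-g(r)^2}{1-r^2}.
\label{eq:pick}
\end{equation}
Thus $\artanh r$ is contracted by $\theta$. In the coordinates $(\log q,\log q',\artanh r)$ the set $\cB$ is a box, and the third component of the map is Lipschitz in the first two coordinates. An $\ell^1$ metric with a large enough weight on the first two coordinates has the stated property.
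\ep

For $\bu,\bv\in\cU$, the compositions $\cM_{u_1,v_1}\circ\dots\circ\cM_{u_\tau,v_\tau}$ therefore converge to a constant, which we denote by $(q(\bu),q(\bv),c(\bu,\bv))$. We define the \emph{temporal kernel} $K$ and the \emph{unexplained variance} $\Delta$ by
\begin{equation}
K(\bu,\bv)=F\big(q(\bu),q(\bv),c(\bu,\bv)\big),\qquad \Delta(\bu)=\bar F(q(\bu))-K(\bu,\bu).
\label{eq:K}
\end{equation}
Starting the iteration from $c=0$ and using (\ref{eq:mehler}) with the Schur product theorem, we see that $K$ is positive semi-definite. Also, $\Delta(\bu)\ge(1-\theta)a_1(q(\bu))^2$ is bounded away from zero. Since (\ref{eq:rec}) is Lipschitz in the inputs, $q$, $K$ and $\Delta$ have exponentially fading memory. For example,
\[
|K(\bu,\bv)-K(\bu',\bv)|\le C\sum_{i\ge1}\lambda_0^i\,|u_i-u_i'| .
\]
The recursion is also robust. Suppose that points of $\cB$ follow (\ref{eq:rec}) along the last $\tau$ inputs of $\bu$ and $\bv$, with error at most $\epsilon_t$ in step $t$. Then the distance of the last point from $(q(\bu),q(\bv),c(\bu,\bv))$ is at most
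\begin{equation}
C\Big(\lambda_0^\tau+\sum_{t=1}^\tau\lambda_0^{\tau-t}\epsilon_t\Big).
\label{eq:robust}
\end{equation}

\section{Richness of the temporal kernel and its motifs}
\label{sec:rich}

Although $K$ discounts the past, it discards none of it. Let $\cH$ be the reproducing kernel Hilbert space of $K$.

\begin{theorem}
\label{thm:dense}
The functions $K(\cdot,\bv)$, $\bv\in\cU$, span a uniformly dense subspace of the fading memory filters.
\end{theorem}

\proof
By the Hahn--Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ on $\cU$ with $\iint K\,d\mu\,d\mu=0$ is zero. Put
\[
\be_\bu=\big(\beta,\ \omega u_1,\ \rho K(\cdot,\bu^-)\big)\in\RR^2\oplus\cH ,
\]
so that $c(\bu,\bv)=\langle\be_\bu,\be_\bv\rangle$. By (\ref{eq:mehler}),
\[
K(\bu,\bv)=\sum_n\frac1{n!}\Big\langle\Psi^{(n)}_{q(\bu)}(0)\,\be_\bu^{\otimes n},\ \Psi^{(n)}_{q(\bv)}(0)\,\be_\bv^{\otimes n}\Big\rangle ,
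\]
and the $n$-th term is bounded by $\theta^n$. Hence $\int\Psi^{(n)}_{q(\bu)}(0)\,\be_\bu^{\otimes n}\,d\mu=0$ for every $n$.

The function $\Psi_q$ is entire, with $|\Psi_q(z)|\le\exp(|z|^2/2q)$. Its Taylor series thus converges on bounded sets, uniformly in $q\ge\beta^2$. Pairing with $\by^{\otimes n}/n!$ and summing, we get $\int\Psi_{q(\bu)}(\langle\be_\bu,\by\rangle)\,d\mu=0$ for all $\by\in\RR^2\oplus\cH$. The first coordinate of $\be_\bu$ is a non-zero constant, so in fact
\[
\int\Psi_{q(\bu)}\big(t+\langle\be_\bu,\by\rangle\big)\,d\mu(\bu)=0\qquad\text{for all }t\in\RR .
\]
Differentiate in $t$ and take the Fourier transform at frequency $1$. Since $\int\phi'(t)e^{-it}dt=\pi/\sinh(\pi/2)\ne0$, we obtain
\begin{equation}
\int e^{-q(\bu)/2}\,e^{i\langle\be_\bu,\by\rangle}\,d\mu(\bu)=0\qquad\text{for all }\by .
\label{eq:fourier}
\end{equation}

Applied to $\mu=\delta_\bu-\delta_\bv$, this argument shows that $K(\cdot,\bu)=K(\cdot,\bv)$ implies $\be_\bu=\be_\bv$. Now $\be_\bu=\be_\bv$ implies $u_1=v_1$ and $K(\cdot,\bu^-)=K(\cdot,\bv^-)$, hence $\be_{\bu^-}=\be_{\bv^-}$. By induction, $\bu=\bv$. The functions $\bu\mapsto e^{i\langle\be_\bu,\by\rangle}$ therefore separate the points of $\cU$, and their span is dense by the Stone--Weierstrass theorem. So (\ref{eq:fourier}) forces $\mu=0$.
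\ep

In \cite{Tino} the kernel is a bilinear form $\bu^\top\mathbf Q\bv$. Its \emph{motifs} are the eigenvectors of $\mathbf Q$, and their weights are the square roots of the eigenvalues. For our kernel the corresponding matrix is $Q_{ij}=\partial^2K/\partial u_i\partial v_j$ at $\bu=\bv=\mathbf0$.

\begin{theorem}
\label{thm:motifs}
Let $\chi=\rho^2\,\partial_cF\big(q(\mathbf0),q(\mathbf0),c(\mathbf0,\mathbf0)\big)$. Then $0<\chi\le\theta$ and
\[
\mathbf Q=(\omega/\rho)^2\,\mathrm{diag}(\chi,\chi^2,\chi^3,\dots).
\]
\end{theorem}

\proof
We have $\partial_cF=\EE\,\phi'(X)\phi'(X')>0$. Moreover, $\chi=g'(r)$ at the fixed point $g(r)=r$ for zero input, so $\chi\le\theta$ by (\ref{eq:pick}). If only $u_i$ and $v_j$ are non-zero, then $K$ is obtained from this fixed point by finitely many smooth steps (\ref{eq:rec}). The inputs enter through $u_i^2$, $v_j^2$ and, if $i=j$, through $\omega^2u_iv_i$. Only the last term contributes to the mixed derivative. It is multiplied by $\chi$ in each of the $i-1$ later steps, and by $\chi/\rho^2$ in (\ref{eq:K}).
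\ep

The Markovian motifs found in \cite{Tino} for linear random reservoirs thus persist at all scalings. The role of the spectral radius is taken over by the effective radius $\sqrt\chi<1$. It remains to show that the reservoir (\ref{eq:state}) really computes $K$.

\section{Ensemble dynamics}
\label{sec:ens}

In this section and the next, $\A$ is Gaussian, so that $\G$ has i.i.d.\ standard normal entries. A horizon $T$ is fixed as $N\to\infty$. We write $o(1)$ for a term bounded by a function of the weights alone that tends to zero in probability. Such bounds hold simultaneously for all states and inputs.

An \emph{ensemble orbit} is a sequence $(\bh(t),s(t))$, $t=0,\dots,T$, with $\|\bh(0)\|_N\le3R$ and $s(0)\in[\sigma^2,S]$, such that
\begin{equation}
\begin{aligned}
\be(t+1)&=\iota\big(\Psi_{s(t)}(\bh(t)),\,u(t+1)\big),\qquad \bh(t+1)=\G\,\be(t+1),\\
s(t+1)&=\sigma^2+\rho^2\av V_{s(t)}(\bh(t))
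\end{aligned}
\label{eq:ens}
\end{equation}
for some inputs $u(t)\in[-1,1]$. The bounds on $\bh(0)$ and $s(0)$ propagate, so a tail of an orbit is again an orbit.

The stability of (\ref{eq:ens}) comes from two elementary inequalities.

\begin{lemma}
\label{lem:ineq}
Let $s>0$ and $0\le d\le s$. Let $X,\bar X$ be jointly Gaussian with equal means and equal variances. Then
\begin{align}
\Var\Psi_{s-d}(h+\sqrt dZ)&\le\frac ds\,V_s(h),\label{eq:i1}\\
\EE\big(\Psi_s(X)-\Psi_s(\bar X)\big)^2&\le\frac{\EE(X-\bar X)^2}{s}\ \EE V_s(X).\label{eq:i2}
\end{align}
\end{lemma}

\proof
Let $b_n$ be the Hermite coefficients of $\phi(h+\sqrt sZ)$. Then $V_s(h)=\sum_{n\ge1}b_n^2$, while the left side of (\ref{eq:i1}) equals $\sum_{n\ge1}b_n^2(d/s)^n$. Also $s\Psi_s'(h)^2=b_1^2\le V_s(h)$.

Now let $c_n$ be the Hermite coefficients of $\Psi_s(X)$, and let $r$ be the correlation of $X$ and $\bar X$ (the case of zero variance is trivial). The left side of (\ref{eq:i2}) equals
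\[
2\sum_nc_n^2(1-r^n)\le2(1-r)\sum_nnc_n^2=\EE(X-\bar X)^2\ \EE\Psi_s'(X)^2 ,
\]
and we conclude with $s\Psi_s'^2\le V_s$.
\ep

To connect (\ref{eq:ens}) with the reservoir, we need an estimate for Jacobians along \emph{all} trajectories. A \emph{word} is a product $\D_k\W\D_{k-1}\cdots\W\D_0$ with $0\le k\le T$, where the $\D_j$ are diagonal with entries in $[-1,1]$. The following lemma is proved in appendix \ref{sec:app}.

\begin{lemma}
\label{lem:words}
Uniformly over all words $\M,\M'$,
\[
\frac1N\sum_{i=1}^N\Big((\W\M\M'^\top\W^\top)_{ii}-\frac{\rho^2}N\tr(\M\M'^\top)\Big)^2=o(1).
\]
\end{lemma}

It implies that fluctuations across an ensemble are Gaussian, with a variance common to the neurons. The proof uses Stein kernels, as in \cite{NP}.

\begin{lemma}
\label{lem:closure}
Let $\psi_t\in\{\Psi_r:r\ge0\}$, $\sigma_t\in[0,\sigma]$ and $\bh(0),\bb(t)\in\RR^N$. Define
\[
\by(0)=\bh(0)+\sigma_0\xi(0),\qquad \by(t+1)=\W\psi_t(\by(t))+\bb(t+1)+\sigma_{t+1}\xi(t+1).
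\]
Put $d(0)=\sigma_0^2$ and
\begin{align*}
\bh(t+1)&=\W\,\EE\,\psi_t\big(\bh(t)+\sqrt{d(t)}Z\big)+\bb(t+1),\\
d(t+1)&=\sigma_{t+1}^2+\rho^2\av\Var\psi_t\big(\bh(t)+\sqrt{d(t)}Z\big).
\end{align*}
Then, uniformly in these data, in $t\le T$ and in $f\in C^2(\RR)$ with $|f'|,|f''|\le4$,
\[
\big\|\EE_\xi f(\by(t))-\EE f\big(\bh(t)+\sqrt{d(t)}Z\big)\big\|_N=o(1),\qquad
\EE_\xi\|\by(t)-\bh(t)\|_N^2=d(t)+o(1).
\]
\end{lemma}

\proof
The weights are fixed throughout. For $t=0$ both statements are exact. Assume them for $t$ and put $\bx=\psi_t(\by(t))$. The Jacobian $\J(\xi)$ of $\bx$ with respect to the noise consists of $t+1$ non-zero blocks, each equal to some $\sigma_j$ times a word.

Let $\xi'$ be an independent copy of the noise and $\xi_p=p\,\xi+\sqrt{1-p^2}\,\xi'$. We use the Gaussian covariance identity
\[
\mathrm{Cov}\big(g_1(\xi),g_2(\xi)\big)=\int_0^1\EE\big[\nabla g_1(\xi)\cdot\nabla g_2(\xi_p)\big]\,dp .
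\]
With $\B=\int_0^1\J(\xi)\J(\xi_p)^\top dp$, it gives $\EE\tr\B/N=\EE\|\bx-\EE\bx\|_N^2$. For $y_i=y_i(t+1)$ and any $g$ with a bounded continuous derivative, it also gives
\begin{equation}
\EE\big[(y_i-\EE y_i)\,g(y_i)\big]=\EE\big[g'(y_i)\,\Gamma_i\big],\qquad \Gamma_i=\sigma_{t+1}^2+(\W\B\W^\top)_{ii}.
\label{eq:stein}
\end{equation}
The diagonal factors $\mathrm{diag}\,\psi_j'(\by(j))$, and hence $\B$, are $C_T$-Lipschitz functions of $(\xi,\xi')$ in the Frobenius norm. So $\tr\B/N$ has variance at most $C_T/N$. Together with lemma \ref{lem:words}, this shows
\[
\frac1N\sum_i\EE(\Gamma_i-\hat d)^2=o(1),\qquad \hat d=\sigma_{t+1}^2+\rho^2\,\EE\|\bx-\EE\bx\|_N^2 .
\]
Let $X_p=\EE y_i+\sqrt p\,(y_i-\EE y_i)+\big((1-p)\hat d\big)^{1/2}Z$, with $Z$ independent. By (\ref{eq:stein}), the derivative of $\EE f(X_p)$ in $p$ is $\frac12\EE[f''(X_p)(\Gamma_i-\hat d)]$. Therefore
\[
\big|\EE f(y_i)-\EE f\big(\EE y_i+\hat d^{1/2}Z\big)\big|\le2\,\EE|\Gamma_i-\hat d| .
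\]
Moreover, $\Var y_i=\EE\Gamma_i$. The induction hypothesis for $f=\psi_t$ and $f=\psi_t^2$ gives $\|\EE\by(t+1)-\bh(t+1)\|_N=o(1)$ and $\hat d=d(t+1)+o(1)$. Both statements follow for $t+1$.
\ep

With $\psi_t=\phi$, $\sigma_t=\sigma$ and $\bb(t)=\bw u(t)+\bb$, the lemma says that ensembles of runs follow (\ref{eq:ens}). A second application shows that every ensemble orbit absorbs a random kick. Put $\delta_t=2\sqrt S\,\theta^{t/2}$.

\begin{lemma}
\label{lem:kick}
For every ensemble orbit there are numbers $r(t)\ge0$ with $0\le s(t)-r(t)\le S\theta^t$, such that the sequence
\begin{equation}
\by(t+1)=\G\,\tilde\be(t+1),\qquad\tilde\be(t+1)=\iota\big(\Psi_{r(t)}(\by(t)),\,u(t+1)\big),
\label{eq:kick}
\end{equation}
started from $\by(0)=\bh(0)+\sigma\xi(0)$, satisfies
\[
\PP_\xi\big(\|\by(t)-\bh(t)\|_N\le\delta_t\ \text{ for all }t\le T\big)=1-o(1).
\]
\end{lemma}

\proof
Use lemma \ref{lem:closure} with $\sigma_0=\sigma$, with $\sigma_t=0$ and $\bb(t)=\bw u(t)+\bb$ for $t\ge1$, and with $\psi_t=\Psi_{r(t)}$, where recursively $r(t)=s(t)-d(t)$. We have $d(0)\le s(0)$. As long as $d(t)\le s(t)$, we have $\EE\psi_t(h+\sqrt{d(t)}Z)=\Psi_{s(t)}(h)$, so the vectors $\bh(t)$ of lemma \ref{lem:closure} are those of the orbit. By (\ref{eq:i1}),
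\[
\frac{d(t+1)}{s(t+1)}\le\frac{d(t)}{s(t)}\cdot\frac{s(t+1)-\sigma^2}{s(t+1)}\le\theta\,\frac{d(t)}{s(t)} .
\]
Thus $d(t)\le\theta^ts(t)$ for all $t$, and $\EE_\xi\|\by(t)-\bh(t)\|_N^2\le S\theta^t+o(1)$. The norm $\|\by(t)-\bh(t)\|_N$ is $C_T/\sqrt N$-Lipschitz in $\xi(0)$, so concentration finishes the proof.
\ep

\section{Gaussian dynamic coupling $\W$}
\label{sec:gauss}

The mean-field recursion treats the rows of $\G$ as fresh samples from $\gamma$. Along an orbit chosen with knowledge of $\G$ this can fail, and we measure the failure by relative entropy. We will use Pinsker's inequality, Sanov's theorem \cite{DZ} and the entropy inequality
\begin{equation}
\int g\,d\mu\le\KL(\mu|\gamma)+\log\int e^g\,d\gamma .
\label{eq:dv}
\end{equation}
In particular, if $\KL(\mu|\gamma)\le15R/\sigma$, then
\begin{equation}
\int|\be\cdot\zeta|\,d\mu(\zeta)\le C|\be|\qquad\text{for all }\be .
\label{eq:moment}
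\end{equation}

\subsection{Orbits that return are typical}

Call an ensemble orbit \emph{$\epsilon$-returning} if either $\|\bh(0)\|_N\le\epsilon$, or
\[
\|\bh(0)-\bh(p)\|_N+\delta_p\le\epsilon\qquad\text{for some }1\le p\le T .
\]
Every orbit is $3R$-returning. The essential feature of the next lemma is that its bounds do not depend on $T$.

\begin{lemma}
\label{lem:count}
Fix $T$ and $0<\epsilon\le3R$. W.h.p., for any two $\epsilon$-returning orbits there is a probability measure $\mu$ on $\RR^{N+2}$ with $\KL(\mu|\gamma)\le5\epsilon/\sigma$ and the following property. If $\be$ and $\bar\be$ are vectors of either orbit at times $t,\bar t\ge1$, and $f:\RR^2\to[-1,1]$ is $1$-Lipschitz, then
\begin{equation}
\Big|\av f(\G\be,\G\bar\be)-\int f(\be\cdot\zeta,\ \bar\be\cdot\zeta)\,d\mu(\zeta)\Big|\le C\,\theta^{\min(t,\bar t)/2}.
\label{eq:typ}
\end{equation}
\end{lemma}

\proof
Put $n=2T$ and $\kappa=5\epsilon/\sigma$. A \emph{control} consists of two sequences of inputs $u(t)\in[-1,1]$ and two sequences of parameters $r(t)\in[0,S]$, all multiples of $1/N$. The number of controls is polynomial in $N$.

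Fix a control and starting points $\by,\by'\in\RR^N$, and generate two sequences by (\ref{eq:kick}). Apply Gram--Schmidt orthonormalization to $\tilde\be(1),\tilde\be'(1),\tilde\be(2),\tilde\be'(2),\dots$. Whenever a vector lies in the span obtained so far, use instead the first coordinate vector outside that span. This gives orthonormal vectors $\mathbf o_1,\dots,\mathbf o_n$, and each $\mathbf o_j$ is a function of $\G\mathbf o_1,\dots,\G\mathbf o_{j-1}$. By Gaussian conditioning (as in \cite{Bolthausen}), the matrix
\[
\Xi=[\G\mathbf o_1,\dots,\G\mathbf o_n]\in\RR^{N\times n}
\]
has i.i.d.\ standard normal entries. In particular, \emph{its law does not depend on $(\by,\by')$}. The ellipsoid $\{\Xi\bk:|\bk|\le R\}$ contains $\mathbf0$ and all $\by(t),\by'(t)$ with $t\ge1$.

Call $\Xi$ \emph{bad} if the empirical measure of its rows is at bounded-Lipschitz distance at least $\theta^{T/2}$ from the set $\{\mu_0:\KL(\mu_0|\gamma)\le\kappa\}$. By Sanov's theorem, $\Xi$ is bad with probability at most $e^{-\kappa N+o(N)}$. Let $\cY\subset\RR^{2N}$ be the set, depending on $\G$, of pairs $(\by,\by')$ such that for some control:
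\begin{itemize}
\item $\Xi$ is bad and $\|\Xi\|\le3\sqrt N$;
\item both $\by$ and $\by'$ are within $\|\cdot\|_N$-distance $\sigma+3\epsilon/2$ of the ellipsoid.
\end{itemize}
For a fixed matrix $\Xi$ with $\|\Xi\|\le3\sqrt N$, the ellipsoid is covered by $C_{T,\epsilon}$ balls of $\|\cdot\|_N$-radius $\epsilon/2$. A ball of $\|\cdot\|_N$-radius $x$ has volume at most $(2\pi ex^2)^{N/2}$. Hence the pairs that satisfy the second condition for this $\Xi$ have volume at most $C_{T,\epsilon}(2\pi e(\sigma+2\epsilon)^2)^N$. Since the law of $\Xi$ is the same for all pairs, Fubini's theorem gives
\[
\EE\,\mathrm{vol}(\cY)\le\big(2\pi e(\sigma+2\epsilon)^2\big)^Ne^{-\kappa N+o(N)}\le(2\pi e\sigma^2)^Ne^{-\epsilon N/\sigma+o(N)} .
\]
By Markov's inequality, w.h.p.\ $\mathrm{vol}(\cY)\le(2\pi e\sigma^2)^Ne^{-\epsilon N/(2\sigma)}$. A Gaussian measure on $\RR^{2N}$ with covariance $\sigma^2\mathbf I$ has density at most $(2\pi e\sigma^2)^{-N}e^{\epsilon N/(4\sigma)}$ outside a set of mass $o(1)$. It therefore gives $\cY$ mass $o(1)$, \emph{wherever it is centered}.

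Now take any two $\epsilon$-returning orbits and center this measure at $(\bh(0),\bh'(0))$. We can pick a sample $(\by,\by')\notin\cY$ such that both points satisfy the bounds of lemma \ref{lem:kick} and are within $\sigma+\epsilon/4$ of their centers. Round the inputs and the numbers $r(t)$ to a control. This moves the sequences (\ref{eq:kick}) by at most $C_T/N$. Because the orbits are $\epsilon$-returning, $\bh(0)$ and $\bh'(0)$ are within $\epsilon+C_T/N$ of the ellipsoid. So the second condition holds, and $\|\Xi\|\le\|\G\|\le3\sqrt N$. Consequently $\Xi$ is not bad.

Choose $\mu_0$ with $\KL(\mu_0|\gamma)\le\kappa$ within $\theta^{T/2}$ of the empirical measure of the rows of $\Xi$. Let $\mu$ be the product of $\mu_0$ on the span of the $\mathbf o_j$ and of $\gamma$ on its orthogonal complement. Then (\ref{eq:typ}) holds for the vectors $\tilde\be(t),\tilde\be'(t)$. Lemma \ref{lem:kick} gives $|\tilde\be(t)-\be(t)|\le C\theta^{t/2}$, and likewise for the second orbit. By $\|\G\|\le3\sqrt N$ and (\ref{eq:moment}), we may replace each $\tilde\be$ by the corresponding $\be$.
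\ep

\subsection{All orbits return}

Applied with $\epsilon=3R$, lemma \ref{lem:count} says that any orbit has only a bounded budget of relative entropy. This budget is essentially spent on boundedly many directions, and in all other directions the ensemble contracts. The directions are found by an entropy increment argument of the kind used in \cite{Tao}.

\begin{lemma}
\label{lem:return}
For every $\epsilon>0$ there is $T_0$ such that, w.h.p., every ensemble orbit of length $T_0$ has times $t_1<t_2\le T_0$ with
\[
\|\bh(t_1)-\bh(t_2)\|_N+\delta_{t_2-t_1}\le\epsilon .
\]
\end{lemma}

\proof
Fix $\eta\in(0,1)$ and an integer $L$ with $\theta^{L/2}\le\eta$. We will choose $T_0$ in terms of $\eta$ and $L$. Lemma \ref{lem:count}, applied to two copies of the orbit, gives $\mu$ with $\KL(\mu|\gamma)\le\kappa_0=15R/\sigma$.

For a subspace $\cE\subset\RR^{N+2}$, let $I(\cE)=\KL(\mu_\cE|\gamma_\cE)\le\kappa_0$ be the relative entropy of the marginals on $\cE$. Starting from $\{\mathbf0\}$, enlarge $\cE$ by at most two dimensions at a time, as long as this can raise $I$ by more than $\eta^2$. We stop with $\dim\cE\le2\kappa_0/\eta^2$. Put $\hat\mu=\mu_\cE\otimes\gamma_{\cE^\perp}$. If $\cE'$ is spanned by $\cE$ and two more vectors, the chain rule gives
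\[
\KL(\mu_{\cE'}|\hat\mu_{\cE'})=I(\cE')-I(\cE)\le\eta^2 .
\]
By Pinsker's inequality, (\ref{eq:typ}) holds for $t,\bar t\ge L$ with $\hat\mu$ in place of $\mu$ and with error $C\eta$. The bound (\ref{eq:moment}) holds for $\hat\mu$ as well.

Split $\be(t)=\be_\parallel(t)+\be_\perp(t)$ along $\cE\oplus\cE^\perp$, and give the time $t$ the label
\[
\big(u(t),\ s(t),\ \be_\parallel(t),\ |\be_\perp(t)|\big).
\]
The labels lie in a ball of radius $C$ and dimension at most $3+2\kappa_0/\eta^2$. If $T_0$ is large enough, then two of the blocks of times $[jL,(j+1)L]\subset[L,T_0]$ have labels that agree term by term to within $\eta$.

Let $t,\bar t$ be corresponding times in these blocks, and put $D(t)=|\be(t)-\be(\bar t)|^2$. Write $\be=\be(t)$ and $s=s(t)$. There is a vector $\bar\be$ within $2\eta$ of $\be(\bar t)$ with $\bar\be_\parallel=\be_\parallel$ and $|\bar\be_\perp|=|\be_\perp|$. Under $\hat\mu$, given the $\cE$-component of $\zeta$, the variables $\be\cdot\zeta$ and $\bar\be\cdot\zeta$ are jointly Gaussian with equal means and variances. Their mean square difference is $|\be-\bar\be|^2\le D(t)+C\eta$. If $t+1$ is still in the block, then (\ref{eq:ens}) and (\ref{eq:i2}) give
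\begin{align*}
D(t+1)&\le\rho^2\int\big(\Psi_s(\be\cdot\zeta)-\Psi_s(\bar\be\cdot\zeta)\big)^2d\hat\mu+C\eta\\
&\le\frac{D(t)}{s}\,\rho^2\int V_s(\be\cdot\zeta)\,d\hat\mu+C\eta
\ \le\ \frac{D(t)}{s(t)}\big(s(t+1)-\sigma^2\big)+C\eta .
\end{align*}
Thus $D(t+1)/s(t+1)\le\theta D(t)/s(t)+C\eta$. At the right ends $t_1<t_2$ of the two blocks we get $D(t_1)\le C(\theta^L+\eta)\le C\eta$. Since $t_2-t_1\ge L$,
\[
\|\bh(t_1)-\bh(t_2)\|_N+\delta_{t_2-t_1}\le3\sqrt{D(t_1)}+2\sqrt S\,\eta\le C\sqrt\eta .
\]
This is at most $\epsilon$ when $\eta$ is small.
\ep

\subsection{Convergence to the temporal kernel}

After a bounded time, then, every orbit is nearly typical. A fixed small departure from typicality does not spoil exponential contraction.

\begin{lemma}
\label{lem:sync}
There are $C$ and $\lambda<1$, depending only on $\rho,\omega,\beta,\sigma$, such that for every $T\ge1$, w.h.p., any two ensemble orbits with the same inputs satisfy
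\[
|\be(T)-\be'(T)|+|s(T)-s'(T)|\le C\lambda^T .
\]
\end{lemma}

\proof
Let $\kappa\le\min(1/16,15R/\sigma)$ be a small constant, chosen below. Take $T_0$ from lemma \ref{lem:return} with $\epsilon=\sigma\kappa/5$. We may assume $T>T_0$. From each orbit discard the part before its time $t_1$, and prolong it with zero inputs to length $T$. Both orbits are now $\epsilon$-returning. In the original time index, lemma \ref{lem:count} gives $\mu$ with $\KL(\mu|\gamma)\le\kappa$, for which (\ref{eq:typ}) holds at time $t\in(T_0,T]$ with error $\epsilon_t=C\theta^{(t-T_0)/2}$.

If $|g(\zeta)|\le1+(\mathbf o\cdot\zeta)^2$ for a unit vector $\mathbf o$, then (\ref{eq:dv}), applied to $\pm\sqrt\kappa\,(g-\int g\,d\gamma)$, yields
\begin{equation}
\Big|\int g\,d\mu-\int g\,d\gamma\Big|\le C\sqrt\kappa .
\label{eq:wp}
\end{equation}
Consider the step from $t$ to $t+1$, and mark the new values by $+$. With $q=|\be|^2+s$ and $q'=|\be'|^2+s'$, put
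\[
D_1=|\log(q/q')|,\qquad D_2=|\log(s/s')|,\qquad D_3=|\be-\be'|/\sqrt s .
\]
The numbers $q,q',s,s'$ lie in $[\sigma^2,S]$, so $D=D_1+D_2+D_3$ is comparable to $|\be-\be'|+|s-s'|$.

By (\ref{eq:ens}), the quantities $q_+,q'_+,s_+,s'_+$ and $|\be_+-\be'_+|^2$ are averages over the rows of $\G$. A hat will denote their values when these averages are replaced by integrals against $\gamma$, and $\hat D_1,\hat D_2,\hat D_3$ the resulting new distances. By (\ref{eq:typ}) and (\ref{eq:wp}), the replacement changes
\begin{itemize}
\item each of $q_+,q_+',s_+,s_+'$ by at most $C(\sqrt\kappa+\epsilon_t)$;
\item each of $q_+-q_+'$ and $s_+-s_+'$ by at most $C(\sqrt\kappa\,D+\epsilon_t)$;
\item $|\be_+-\be_+'|^2$ by at most $C(\sqrt\kappa\,D^2+\epsilon_t)$.
\end{itemize}
In the last two cases we used that the integrands are bounded by $C(|(\be-\be')\cdot\zeta|+|s-s'|)$ and by its square, respectively. It follows that
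\begin{equation}
D_{i,+}\le\hat D_i+C\kappa^{1/4}D+C\sqrt{\epsilon_t},\qquad i=1,2,3 .
\label{eq:pert}
\end{equation}

The value $\hat q_+$ is given by (\ref{eq:rec}), so $\hat D_1\le\theta D_1$ by (\ref{eq:logq}). Next,
\[
\hat s_+=\sigma^2+\rho^2\big(\bar F(q)-F(q,q,q-s)\big)=\sigma^2+\rho^2\sum_na_n(q)^2\big(1-(1-s/q)^n\big).
\]
The sum is an increasing concave function of $s/q\in[0,1]$ that vanishes at $0$. Hence $0\le\partial\log\hat s_+/\partial\log(s/q)\le\theta$ at fixed $q$. At fixed $s/q$ the sum is Lipschitz in $q$. Thus $\hat D_2\le\theta D_2+CD_1$.

Finally, replace $s'$ by $s$ and rescale $\be'$ to the length of $\be$. Since $|\be|,|\be'|\ge\beta$, these changes have size at most $C(D_1+D_2)$. Then (\ref{eq:i2}) applies, and $\rho^2\int V_s(\be\cdot\zeta)\,d\gamma=\hat s_+-\sigma^2\le\theta\hat s_+$ gives
\[
\hat D_3\le\sqrt\theta\,D_3+C(D_1+D_2).
\]

These three bounds form a triangular system. For a large constant $\Lambda$, the hatted step contracts $D_*=\Lambda^2D_1+\Lambda D_2+D_3$ by the factor $(1+\sqrt\theta)/2$. No constant so far depends on $\kappa$. By (\ref{eq:pert}), we can choose $\kappa$ so that $D_*(t+1)\le\lambda_1D_*(t)+C\sqrt{\epsilon_t}$ with $\lambda_1<1$. This fixes $T_0$, and iteration from $T_0+1$ proves the claim.
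\ep

Consider two runs with independent noise, started at time $-\tau$ from states $\bx,\bx'$ and driven by $\bu,\bv\in\cU$. We measure their departure from the kernel by
\begin{equation}
\Err=\big|\ip{\bx(0)}{\bx'(0)}-K(\bu,\bv)\big|+\big|\,\|\bx(0)\|_N^2-K(\bu,\bu)-\Delta(\bu)\big| .
\label{eq:err}
\end{equation}

\begin{theorem}
\label{thm:gauss}
Let $\A$ be Gaussian. There are $C$ and $\lambda<1$, depending only on $\rho,\omega,\beta,\sigma$, such that for every $\tau$, w.h.p.,
\[
\sup_{\bx,\bx',\bu,\bv}\EE_\xi\Err\le C\lambda^\tau .
\]
\end{theorem}

\proof
We may assume $\tau\ge2$ and put $T=\tau-1$. Below, $\lambda<1$ may increase from line to line. To the first run attach the ensemble orbit with $\bh(0)=\G\,\iota(\bx,u_\tau)$, $s(0)=\sigma^2$ and inputs $u_{\tau-1},\dots,u_1$. Do the same for the second run. By lemma \ref{lem:closure}, independence of the runs and concentration, $\ip{\bx(0)}{\bx'(0)}$ and $\|\bx(0)\|_N^2$ differ by $o(1)$ in $L^1(\PP_\xi)$ from
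\begin{equation}
\ip{\Psi_{s(T)}(\bh(T))}{\Psi_{s'(T)}(\bh'(T))}\qquad\text{and}\qquad\av\,(\Psi_{s(T)}^2+V_{s(T)})(\bh(T)).
\label{eq:final}
\end{equation}
By lemma \ref{lem:sync}, at a cost of $C\lambda^T$ we may start both orbits from $\bh(0)=\mathbf0$. They are then $\epsilon$-returning for every $\epsilon$. Lemma \ref{lem:count} with $\epsilon=R\theta^T$ and Pinsker's inequality show that (\ref{eq:typ}) holds with $\mu=\gamma$.

For $t\ge1$ consider the triple
\[
(q,q',c)=\big(|\be(t)|^2+s(t),\ |\be'(t)|^2+s'(t),\ \be(t)\cdot\be'(t)\big).
\]
It lies in $\cB$, since $q\le S$ and $|\be(t)|^2\le q-\sigma^2\le\theta q$, and likewise for $q'$. Moreover,
\[
\int\Psi_s(\be\cdot\zeta)\,\Psi_{s'}(\be'\cdot\zeta)\,d\gamma=F(q,q',c),\qquad\int(\Psi_s^2+V_s)(\be\cdot\zeta)\,d\gamma=\bar F(q).
\]
Hence the triples follow (\ref{eq:rec}) with errors $C\theta^{t/2}$. By (\ref{eq:robust}), the last triple is within $C\lambda^T$ of $(q(\bu),q(\bv),c(\bu,\bv))$. One more use of (\ref{eq:typ}) shows that the quantities (\ref{eq:final}) are within $C\lambda^T$ of $K(\bu,\bv)$ and $\bar F(q(\bu))$.
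\ep

\section{Dynamic coupling $\W$ with general i.i.d.\ entries}
\label{sec:iid}

We now return to the assumptions of section \ref{sec:prelim}. They cover uniform weights, random signs and random dilution with a fixed density.

\begin{theorem}
\label{thm:main}
For all $\rho,\omega,\beta,\sigma>0$ there is a constant $C$ with the following property. Let $0<\epsilon<1/2$ and $\tau\ge C\log(1/\epsilon)$. Then there is $\alpha>0$ such that, w.h.p., the error (\ref{eq:err}) satisfies
\[
\PP_\xi(\Err>\epsilon)\le e^{-\alpha N}
\]
simultaneously for all $\bu,\bv\in\cU$ and all pairs of runs with independent noise that start at any times $\le-\tau$ from any states.
\end{theorem}

\proof
Put $\eta=\epsilon/10$, and choose $C$ so that the bound of theorem \ref{thm:gauss} is at most $\eta$. By conditioning on the past, it suffices to treat runs started at time $-\tau$. By concentration, it suffices to show that $\sup\EE_\xi\Err\le9\eta$ w.h.p. We transfer this from the Gaussian case by Lindeberg's method for soft maxima \cite{Chatterjee}.

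Take $\ell$ independent copies of the noise of the two runs. Let $\mathcal S$ be the supremum, over $\bx,\bx',\bu,\bv$, of the average of $\Err$ over the copies. On $\Omega$, this supremum is attained to within $\eta$ on a deterministic net of size $e^{C_1N}$, where $C_1$ depends on $\tau$ and $\eta$ but not on $\ell$. At each point of the net, the average is $C_\tau/\sqrt{\ell N}$-Lipschitz in the noise. For a large fixed $\ell$, theorem \ref{thm:gauss} and a union bound therefore give $\PP(\mathcal S\le3\eta)\to1$ in the Gaussian case.

An \emph{array} $X$ consists of $\bx,\bx',\bu,\bv$ and $2\ell$ arbitrary sequences of $\tau$ vectors in $[-1,1]^N$, which stand for the $2\ell$ runs. Let $\Err(X)$ be the average error computed from their final vectors. Let $\Pen(X)$ be the sum, over all sequences and steps, of
\[
\big\|\bx(t)-\phi\big(\W\bx(t-1)+\bw u(t)+\bb+\sigma\xi(t)\big)\big\|_N^2 ,
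\]
with the input and noise that belong to the sequence. On $\Omega$, each sequence is within $C_\tau\sqrt{\Pen(X)}$ of the true run. So $\Err(X)\le\mathcal S+C_\tau\sqrt{\Pen(X)}$. For a large constant $p$, the function $H_X=\Err(X)-p\Pen(X)$ thus satisfies $\mathcal S\le\sup_XH_X\le\mathcal S+\eta$.

Choose a deterministic net $\mathcal N$ of at most $e^{C_2N}$ arrays on which, on $\Omega$, this supremum is attained to within $\eta$. Put
\[
\Phi=\frac{\eta}{C_2N}\log\sum_{X\in\mathcal N}\exp\big(C_2NH_X/\eta\big).
\]
Then $|\Phi-\mathcal S|\le2\eta$ on $\Omega$, and $\Phi$ is bounded everywhere, uniformly in $N$.

The entry $A_{ij}$ enters $H_X$ only through the terms of neuron $i$, multiplied by a factor of size at most $\rho/\sqrt N$. So the $k$-th derivative of $H_X$ in $A_{ij}$ is $O(N^{-1-k/2})$ for $k=1,2,3$, and the third derivative of $\Phi$ is $O(N^{-5/2})$. Replace the $N^2$ entries by Gaussian ones, one at a time. As the first two moments agree, Taylor's formula shows that $\EE\Phi$ changes by $O(N^{-1/2})$ in total. Hence $\limsup\EE\Phi\le5\eta$ for general $\A$.

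Changing all incoming weights and all noise variables of one neuron changes $\Phi$ by $O(1/N)$. The Efron--Stein inequality gives $\Var\Phi=O(1/N)$, and so $\PP(\mathcal S\le8\eta)\to1$. Since $\mathcal S$ is bounded, $\sup\EE_\xi\Err\le\EE_\xi\mathcal S\le9\eta$ w.h.p.
\ep

The theorem remains true if $\W$ is rescaled to have spectral radius exactly $\rho$, as is done in practice. Indeed, this changes $\W$ by a vanishing amount in norm, and $\tau$ is fixed.

Theorem \ref{thm:main} provides a substitute for the echo state. Let $\bm(\bu)=\EE_\xi\,\bx(0)$ for the run driven by $\bu$ and started from $\mathbf0$ at time $-\tau$. The actual state stays far from $\bm(\bu)$, but no fixed readout of bounded norm notices the difference.

\begin{corollary}
\label{cor:echo}
Let $0<\epsilon<1/2$ and $\tau\ge C\log(1/\epsilon)$. There is $\alpha>0$ such that, w.h.p., for all $\bu,\bv\in\cU$,
\[
\big|\ip{\bm(\bu)}{\bm(\bv)}-K(\bu,\bv)\big|\le\epsilon,\qquad
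\PP_\xi\big(|\ip{\ba}{\bx(0)-\bm(\bu)}|>2\epsilon\big)\le e^{-\alpha N}.
\]
The second bound holds for every run driven by $\bu$ that starts at a time $\le-\tau$, and every $\ba$ with $\|\ba\|_N\le1$ that is determined by time $-\tau$.
\end{corollary}

\proof
Apply theorem \ref{thm:main} with $\epsilon^2/5$ and take expectations. For any states at time $-\tau$, the inner product of the mean final states of two runs is within $\epsilon^2/4$ of the kernel. This gives the first bound. Expanding the square, it also gives $\|\EE_\xi\bx(0)-\bm(\bu)\|_N^2\le\epsilon^2$ for every state at time $-\tau$. The second bound follows by concentration.
\ep

\section{Linear readouts}
\label{sec:readout}

We can now prove universality. The readout has the form suggested by the kernel view of \cite{Tino}: it compares the current state with the representations of finitely many support time series.

\begin{theorem}
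\label{thm:univ}
Let $\rho,\omega,\beta,\sigma>0$ be arbitrary. For every fading memory filter $Y$ and every $\epsilon>0$ there are $\tau$, $\alpha>0$, support series $\bv^1,\dots,\bv^J\in\cU$ and real numbers $g_1,\dots,g_J$, all independent of $N$ and of the weights, with the following property. W.h.p., the readout $\ba=\sum_jg_j\,\bm(\bv^j)$ satisfies
\begin{equation}
\PP_\xi\Big(\big|\ip{\ba}{\bx(t)}-Y\big(u(t),u(t-1),\dots\big)\big|>\epsilon\Big)\le e^{-\alpha N}
\label{eq:univ}
\end{equation}
for every input stream, every initial state and every time $t$ at least $\tau$ steps after the start of the run.
\end{theorem}

\proof
By theorem \ref{thm:dense}, choose $\sum_jg_jK(\cdot,\bv^j)$ uniformly within $\epsilon/2$ of $Y$. Apply corollary \ref{cor:echo} with a precision $\epsilon'$ such that $3\epsilon'\sum_j|g_j|\le\epsilon/2$. If $\bu$ is the input history at time $t$, then each $\ip{\bm(\bv^j)}{\bx(t)}$ is within $3\epsilon'$ of $K(\bu,\bv^j)$, except with exponentially small probability. Sum over $j$.
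\ep

In particular, with probability at least $1-e^{-\alpha N/2}$ the readout is accurate at every step of any given interval of length $e^{\alpha N/2}$. After a rare failure it recovers within $\tau$ steps, since (\ref{eq:univ}) holds from every state.

\subsection{Training on a single run}

Ensemble averages are not needed to find the readout. Record the states of one run at times $t_1<\dots<t_J$, which are at least $\tau$ apart and at least $\tau$ after the start. Let $\bv^j$ be the input history at time $t_j$. Define the kernel ridge regression estimate
\[
\hat Y(\bu)=\sum_{j,l}K(\bu,\bv^j)\,(\mathbf K_\Delta^{-1})_{jl}\,Y(\bv^l),\qquad(\mathbf K_\Delta)_{jl}=K(\bv^j,\bv^l)+\Delta(\bv^j)\,1_{j=l} .
\]

\begin{theorem}
\label{thm:train}
For every $Y$, $J$ and $\epsilon>0$ there are $\tau$ and $\alpha>0$ such that the following holds with probability tending to one over the weights and the training noise. The minimum norm solution $\ba$ of the equations $\ip{\ba}{\bx(t_j)}=Y(\bv^j)$ exists, and in subsequent operation it satisfies (\ref{eq:univ}) with $\hat Y$ in place of $Y$.

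Moreover, if $Y\in\cH$, then $\hat Y\to Y$ uniformly as the set $\{\bv^j\}$ becomes dense in $\cU$.
\end{theorem}

\proof
Use theorem \ref{thm:main} and corollary \ref{cor:echo} with a small precision $\epsilon'$. The map $\bu\mapsto\bm(\bu)$ is $C_\tau$-Lipschitz in $u_1,\dots,u_\tau$. A union bound over a finite net therefore shows that, with probability tending to one,
\[
\big|\ip{\bx(t_j)}{\bm(\bu)}-K(\bv^j,\bu)\big|\le4\epsilon'\qquad\text{for all }j\text{ and }\bu .
\]
Now use $\bx(t_j)$ as the readout in corollary \ref{cor:echo}. Its inner product with a state reached at least $\tau$ steps later, with history $\bu$, is within $6\epsilon'$ of $K(\bv^j,\bu)$, except with exponentially small probability. Together with the second term of (\ref{eq:err}), this shows that the Gram matrix of the training states is entrywise within $6\epsilon'$ of $\mathbf K_\Delta$. The eigenvalues of $\mathbf K_\Delta$ are at least $\min\Delta>0$. For small $\epsilon'$, the first claim follows from the formula for the minimum norm solution.

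For the second claim, write $\hat Y(\bu)=\sum_jg_jY(\bv^j)$. The coefficients $g_j$ minimize
\[
\Big\|K(\cdot,\bu)-\sum_jg_jK(\cdot,\bv^j)\Big\|_\cH^2+\sum_j\Delta(\bv^j)\,g_j^2 ,
\]
so $|\hat Y(\bu)-Y(\bu)|^2$ is at most $\|Y\|_\cH^2$ times this minimum. Putting weight $1/n$ on $n$ support series close to $\bu$, with $n$ large, shows that the minimum tends to zero uniformly in $\bu$.
\ep

Thus the fluctuations of the state enter learning only through the ridge term $\Delta$. This is a rigorous counterpart, for streaming reservoirs, of the regularizing effect of chaos discussed in \cite{Bauer}.

\subsection{Reservoirs without noise}

Noise was used to obtain uniformity over all times and all states. It is not the source of the computational power.

\begin{theorem}
\label{thm:det}
Let $\sigma=0$, let $\rho,\omega,\beta>0$ be arbitrary and let $\A$ be Gaussian. For every fading memory filter $Y$ and $\epsilon>0$ there are $\tau$, $\alpha>0$ and a readout $\ba$, determined by the weights and with $\|\ba\|_N$ bounded in $N$, with the following property. For large $N$, any fixed input stream and any fixed $\bx(0)$, with probability at least $1-e^{-\alpha N}$ over the weights,
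\[
\big|\ip{\ba}{\bx(t)}-Y\big(u(t),u(t-1),\dots\big)\big|\le\epsilon\qquad\text{for all }\tau\le t\le\alpha N .
\]
\end{theorem}

\proof
In (\ref{eq:rec}) put $\sigma=0$ and multiply the right side of the third equation by $1/2$. The proof of theorem \ref{thm:contr} applies with $\theta=\max(1/2,1-\beta^2/R^2)$, by (\ref{eq:logq}) and because now $|g|\le1/2$. The proof of theorem \ref{thm:dense} applies to the resulting kernel $K_0$, with $\be_\bu$ divided by $\sqrt2$. Choose $\sum_{j\le J}g_jK_0(\cdot,\bv^j)$ within $\epsilon/2$ of $Y$.

For each $j$, start from $\bh(0)=\mathbf0$, $s(0)=0$, and for $l=1,\dots,\tau$ put
\begin{gather*}
\be(l)=\iota\big(\Psi_{s(l-1)}(\bh(l-1)),\,v^j_{\tau+1-l}\big),\qquad\bh(l)=\tfrac12\G\be(l),\\
s(l)=\tfrac34|\be(l)|^2+\rho^2\av V_{s(l-1)}(\bh(l-1)).
\end{gather*}
Let $\bm^j=\Psi_{s(\tau)}(\bh(\tau))$ and $\ba=\sum_jg_j\bm^j$.

As in lemma \ref{lem:count}, orthonormalize these $J\tau$ vectors $\be(l)$, followed by the vectors $\bar\be(t)=\iota(\bx(t-1),u(t))$, $1\le t\le\alpha N$. On their span, $\G$ acts as an $N\times n$ standard Gaussian matrix $\Xi$, with $n\le3\alpha N$ for large $N$. Given $\eta>0$, if $\alpha$ is small, then with probability at least $1-e^{-\alpha N}$
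\begin{equation}
\Big|\av f(\Xi\bk,\Xi\bk')-\int f(\bk\cdot\zeta,\bk'\cdot\zeta)\,d\gamma\Big|\le\eta
\label{eq:ulln}
\end{equation}
for all $|\bk|,|\bk'|\le\sqrt S$ and all $f(x,x')$ of the form $\Psi_s(x)\Psi_{s'}(x')$ or $V_s(x)$, with $s,s'\in[0,S]$. This follows from Hoeffding's inequality on a net of $(C/\eta)^{2n+2}$ points and from the bound $\|\Xi\|\le3\sqrt N$, which fails with exponentially small probability.

Fix $j$ and $t\in[\tau,\alpha N]$. The triples
\[
\big(|\bar\be(t-\tau+l)|^2,\ \ \tfrac14|\be(l)|^2+s(l),\ \ \tfrac12\,\bar\be(t-\tau+l)\cdot\be(l)\big),\qquad l=1,\dots,\tau,
\]
lie in $\cB$. By (\ref{eq:ulln}), they follow the modified recursion with errors $C\eta$. By (\ref{eq:robust}) and (\ref{eq:ulln}), $\ip{\bm^j}{\bx(t)}$ is within $C(\lambda_0^\tau+\eta)$ of $K_0(\bu,\bv^j)$, where $\bu$ is the input history at time $t$. It remains to take $\tau$ large and $\eta$ small.
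\ep

\section{Illustrative example}
\label{sec:example}

We illustrate the results far beyond the edge of chaos. The first statement below is a finite-size form of a familiar mean-field fact \cite{MSS,MS}. It confirms that our theorems do not rest on a hidden synchronization of states.

\begin{theorem}
\label{thm:chaos}
Fix $\omega,\beta>0$ and $\sigma\ge0$, and let $\A$ be Gaussian. For every sufficiently large $\rho$ there is $\alpha>0$ with the following property. Start two runs from $\pm(1,\dots,1)$, and drive them by the same fixed input stream and the \emph{same} noise. For large $N$, with probability at least $1-e^{-\alpha N}$,
\[
\|\bx(t)-\bx'(t)\|_N^2\ge0.8\qquad\text{for all }0\le t\le\alpha N .
\]
Furthermore, for $\sigma>0$ the constant $\chi$ of theorem \ref{thm:motifs} tends to $2/\pi$ as $\rho\to\infty$.
\end{theorem}

\proof
Orthonormalize along the two runs, conditionally on the noise, and append the noise vectors to $\Xi$ as further columns. Then (\ref{eq:ulln}) applies to the net inputs of both runs, and we use it with $\eta=0.05$.

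Suppose that $\|\bx(t)\|_N^2,\|\bx'(t)\|_N^2\ge0.9$ and $\ip{\bx(t)}{\bx'(t)}\le0.5$, as is true for $t=0$. For large $\rho$, the Gaussian variables that describe the next step have variances at least $0.9\rho^2$ and correlation at most $0.6$. As $q\to\infty$, $\phi(\sqrt qZ)$ tends to $\mathrm{sign}\,Z$ in $L^2$. So for large $\rho$ the Gaussian values of the new squared norms exceed $0.95$, and that of the new inner product is below $\frac2\pi\arcsin0.6+0.04<0.45$. The assumed bounds therefore persist, which proves the first claim.

For the second, $q(\mathbf0)\ge\rho^2\bar F(\beta^2)\to\infty$, and hence $q(\mathbf0)/\rho^2\to1$. By (\ref{eq:mehler}), the correlation map $g$ for zero input converges to $\frac2\pi\arcsin r$, uniformly in the unit disc. This limit maps each interval $[-\eta,\eta]$, $0<\eta<1$, into its interior. So the unique fixed point of $g$ tends to $0$, and $\chi$, the derivative of $g$ there, tends to $2/\pi$.
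\ep

The states of such a reservoir stay apart for a time of order $N$, while its readouts agree after a washout that does not depend on $N$. The effective radius $\sqrt\chi$ approaches $\sqrt{2/\pi}\approx0.80$; an analogous decay factor appears in the mean-field analysis of \cite{TA}. The motif weights thus decay more slowly than for any i.i.d.\ reservoir covered by \cite{Tino}, where the rate is below $1/2$. The price of chaos appears elsewhere: the prefactor $(\omega/\rho)^2$ of $\mathbf Q$ shrinks, while the unexplained variance $\Delta$ does not.

\section{Discussion and Conclusion}
\label{sec:concl}

The echo state property asks the whole state to be a function of the input history. A kernel machine needs much less, since it only uses inner products. Taking the kernel view of \cite{Tino} to non-linear random reservoirs has led to the following conclusions:

\begin{enumerate}
\item At every spectral radius, a large i.i.d.\ reservoir with state noise computes a deterministic temporal kernel with exponentially fading memory. It does so from every state and at every time after a washout that does not grow with its size.

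\item The kernel is universal. The standard random reservoir with a linear readout therefore approximates every fading memory filter, with no contraction condition and no special structure in the coupling.

\item The edge of chaos does not bound the set of computable filters. The spectral radius affects how the kernel weights the past and how large the ridge term $\Delta$ is.
\end{enumerate}

Our results have limits. They are asymptotic in $N$, and we give no estimate of the reservoir size needed for a prescribed precision. The constants in theorem \ref{thm:main} deteriorate as $\sigma\to0$. Without noise, we cover Gaussian coupling, inputs and initial states independent of the weights, and times of order $N$. Whether a noise-free chaotic reservoir remains accurate for much longer is not settled here. We have also kept the input weights and biases Gaussian. Other laws would change the kernel and need a separate analysis.

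\appendix

\section{Uniform estimate for products of Jacobians}
\label{sec:app}

Here we prove lemma \ref{lem:words}. Let $\delta$ be the square root of its left side. We first fix the lengths and the diagonal factors of the two words.

Let $\br^\top$ be the $i$-th row of $\W$ and $\mathbf1_i$ the $i$-th coordinate vector. Put $\W_0=\W-\mathbf1_i\br^\top$, which is independent of $\br$. Let $\M_0,\M_0'$ be the same words formed with $\W_0$. Replacing the factors one at a time, we get
\[
\br^\top(\M-\M_0)=\sum_j(\br^\top\mathbf L_j\mathbf1_i)\ \br^\top\mathbf R_j ,
\]
with at most $T$ terms, where $\mathbf L_j$ is a word in $\W_0$ and $\mathbf R_j$ is a word in $\W$. Given $\W_0$, the number $\br^\top\mathbf L_j\mathbf1_i$ is centered Gaussian with variance at most $\rho^2\|\mathbf L_j\|^2/N$. All moments of $\|\W\|$ are bounded in $N$. Hence $|\br^\top(\M-\M_0)|$ is $O(N^{-1/2})$ in every $L^p$, $p<\infty$, and the same holds for $\M'$.

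Given $\W_0$, the quadratic form $\br^\top\M_0\M_0'^\top\br$ has mean $\rho^2\tr(\M_0\M_0'^\top)/N$ and variance at most $2\rho^4\|\M_0\M_0'^\top\|^2/N$. The matrices $\M\M'^\top$ and $\M_0\M_0'^\top$ differ by a matrix of rank at most $2T$, so their traces differ by $O(1)$ in $L^2$. Since $(\W\M\M'^\top\W^\top)_{ii}=\br^\top\M\M'^\top\br$, we conclude that $\EE\delta^2\le C_T/N$.

On the set $\{\|\W\|\le3\rho\}$, the function $\delta$ is $C_T/\sqrt N$-Lipschitz in $\W$ for the Frobenius norm. It is therefore $C_T/N$-Lipschitz in $\A$. Extend it to all $\A$ with the same Lipschitz constant. The median of the extension tends to zero, uniformly in the diagonal factors. For fixed $\eta>0$ and large $N$, Gaussian concentration gives
\[
\PP\big(\delta>\eta,\ \|\W\|\le3\rho\big)\le2\exp(-\eta^2N^2/C_T).
\]
On the same set, $\delta$ is $C_T$-Lipschitz in the diagonal entries for the maximum norm. A net of $\exp(C_{T,\eta}N)$ pairs of words thus approximates the supremum of $\delta$ to within $\eta$. The exponent $N^2$ outweighs the size of this net, and a union bound completes the proof.
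\ep

\end{document}
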